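# On the Minimax Accuracy of Dimension Reduction With Normal Inputs, Unknown Covariance, and Unknown Link

Claude

*Autonomous unpublished manuscript*

Li (1992) estimated the effective dimension reduction (edr) space by principal Hessian directions (pHd) and computed their accuracy for a normal input of fixed dimension $p$. We ask how much accuracy is possible under the same criterion. The input is normal with unknown mean and covariance, and the number of edr directions is fixed and known. Suppose that $p/n\to\gamma\in(0,1)$ and that the output and the edr variates have a fixed joint law with finite mutual information. For all but countably many $\gamma$, we find the exact limit of the minimax risk over all estimates. One affine equivariant estimate attains it without knowing the link. When $p/n\to0$, the same estimate has mean loss at most of order $p/n$, outside an event of vanishing probability, for every link that depends on all its variates. Under Li's rank and moment conditions, its constant is strictly smaller than both of his. The estimate is randomized and is not claimed to be computationally efficient.

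KEY WORDS: Hunt–Stein theorem; Multi-index model; Mutual information; Principal Hessian directions; Stein's lemma.

## 1. INTRODUCTION

A low-dimensional plot of a regression is only as good as the directions chosen for it. When the number of input variables is comparable to the sample size, these directions cannot be estimated consistently in general. We would then like to know how much of the error comes from the method and how much is unavoidable.

We observe $n$ independent cases from the model of Li (1991),

$$y=g(\beta_1'\mathbf x,\dots,\beta_K'\mathbf x,\varepsilon),\qquad \mathbf x\sim N_p(\mu,\Sigma),\tag{1.1}$$

where $\varepsilon$ is independent of $\mathbf x$, $\Sigma$ is nonsingular, and $p>K$. Choose a basis $B$ of the edr space with $B'\Sigma B=I$, and put $z=B'(\mathbf x-\mu)$. We call the joint law of $(z,y)$ the *link*. Throughout, the link is fixed and $K$ is known. A $K$-dimensional estimate $\hat{\mathcal B}$ is judged by $R^2(\hat{\mathcal B})$, the average squared canonical correlation between its variates and $z$.

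Suppose that $p$ is fixed and that the average Hessian has rank $K$. Rotate $z$ to the pHd coordinates, with eigenvalues $\lambda_j$. Li (1992, thm. 4.1) showed that the leading term of $1-R^2$ for pHd has mean

$$\frac{p-K}{Kn}\,\kappa_y,\qquad \kappa_y=\sum_{j=1}^K\left[\lambda_j^{-2}\operatorname{var}\{(y-Ey)z_j\}-1\right].\tag{1.2}$$

(We include the factor $1/K$ that appears in his proof.) Residual-based pHd has the constant $\kappa_r$ obtained by replacing $y$ with its linear regression residual.

We improve this result in two ways. For $p/n\to\gamma\in(0,1)$ and links of finite information, Theorem 4.1 gives the exact minimax value of $E(1-R^2)$, apart from countably many $\gamma$, and an estimate that attains it. For $p/n\to0$, Theorem 4.2 shows that the same estimate achieves (1.2) with a strictly smaller constant, outside an event of vanishing probability. Neither theorem requires a smooth link or a nonzero Hessian.

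The closest earlier results on optimal accuracy treat the covariance and the link as known. Barbier, Krzakala, Macris, Miolane, and Zdeborová (2019) found the Bayes error for $K=1$, and Aubin et al. (2018) treated $K>1$. In that setting, Mondelli and Montanari (2019), Kovačević, Zhang, and Mondelli (2025), and Krzakala, Mergny, and Piccolo (2026) found the thresholds at which optimally weighted versions of pHd begin to work. For fixed $p$, Ma and Zhu (2013) obtained efficient estimates under smoothness conditions. We know of no earlier determination of the minimax risk in (1.1) when $\Sigma$ is unknown and $p$ is proportional to $n$.

An unknown $\Sigma$ raises a specific difficulty. The Hunt–Stein theorem does not apply to the full linear group, and a best equivariant rule can fail to be minimax (James and Stein 1961). We use the triangular group instead, and construct a prior under which its extra invariants carry negligible information.

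Section 2 defines the constants, Section 3 describes the estimate, and Section 4 states the theorems. Sections 5 and 6 contain examples and conclusions. Short proofs are in Appendix A, and the theorems are proved in Appendix B.

*Remark 1.1.* One of our tools, Theorem 4.3, is an information formula of the kind predicted for $K=1$ and orthogonally invariant designs by Kabashima (2008). See Maillard, Loureiro, Krzakala, and Zdeborová (2020, conj. 2.1), and for algorithms see Zhang, Ji, Venkataramanan, and Mondelli (2026). We prove the version that we need. The idea of adding one measurement at a time comes from Reeves and Pfister (2019). The use of a Gaussian side observation, and of concentration at a maximizer, comes from adaptive interpolation and the Hamilton–Jacobi method (Barbier and Macris 2019; Dominguez and Mourrat 2024). Luo and Li (2021) used artificial noise inputs to estimate $K$; we use them to choose among estimates.

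## 2. THE LIMITING RISK AND STEIN'S LEMMA

We write $\mathcal I$ for mutual information, $D(\cdot\|\cdot)$ for Kullback–Leibler divergence, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the operator norm.

### 2.1 A $K$-Dimensional Problem

For a $K\times K$ matrix $S\succeq0$, let $u_S$ be $S^{1/2}z$ plus independent standard normal noise. For $0<\gamma<1$, define

$$\Psi_\gamma(S)=\frac{1-\gamma}{2}\log\det\Big(I+\frac{S}{1-\gamma}\Big)-\mathcal I(z;u_S\mid y),$$

$$\rho(\gamma)=\min\{K^{-1}\operatorname{tr}(I+S)^{-1}: S\text{ maximizes }\Psi_\gamma\}.\tag{2.1}$$

**Lemma 2.1.** If $\mathcal I(z;y)<\infty$, the maximizers form a nonempty compact set. With $t=1-\gamma$, each satisfies
$$E\operatorname{cov}(z\mid y,u_S)=t(tI+S)^{-1}.$$

### 2.2 The Constant for Small $p/n$

A *slicing* $y^\circ$ records which of finitely many intervals, with rational cut points, contains $y$. A *test function* is a map $\varphi(y,z)\in R^K$ that depends on $y$ through a slicing and has continuous, polynomially bounded derivatives in $z$. Let $\nabla\varphi$ have $(k,j)$ entry $\partial\varphi_j/\partial z_k$, and put

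$$H_\varphi=E(z\varphi'-\nabla\varphi),\qquad \kappa=\inf\{E|\varphi|^2:H_\varphi=I\}.\tag{2.2}$$

By Stein's lemma, $H_\varphi=0$ when $\varphi$ does not involve $y$. The limiting choice $\varphi=yz$ gives the average Hessian.

**Lemma 2.2.**

(a) If the law of $y$ given $z$ does not depend on $z$ through fewer than $K$ linear combinations, then $\kappa<\infty$.

(b) If $Ey^2(1+|z|^2)<\infty$ and all $\lambda_j\ne0$, then
$$\kappa\le\sum_j\lambda_j^{-2}E\{\operatorname{var}(y\mid z)z_j^2\}<\min(\kappa_y,\kappa_r).$$

(c) Suppose the link has a score, that is, a square integrable $\sigma(y,z)$ with $H_\varphi=E\sigma\varphi'$ for all test functions. If the Fisher information $J=E\sigma\sigma'$ is nonsingular, then $\kappa=\operatorname{tr}J^{-1}$.

**Lemma 2.3.** Let $\varphi$ be a test function with $H_\varphi=I$ and slicing $y^\circ$. Let $S_\gamma$ maximize $\Psi_\gamma$ for the link $(z,y^\circ)$. Then $S_\gamma$ is nonsingular for small $\gamma$, and
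$$\limsup_{\gamma\to0}\gamma^{-1}\operatorname{tr}S_\gamma^{-1}\le E|\varphi|^2.$$

## 3. THE ESTIMATE

Let $X$, $Z$, and $Y$ have rows $\mathbf x_i'$, $z_i'$, and $y_i$. A tilde denotes column centering. Put $N=n-1$ and $\ell=\lceil n^{1/2}\rceil$. Let $V_p$ be the column space of $\tilde X$. Append centered independent standard normal columns, one at a time, to obtain
$$V_p\subset V_{p+1}\subset\dots\subset V_N.$$
Each $V_d$ is spanned by $\tilde Z$ and $d-K$ centered normal vectors independent of $(Z,Y)$. Let $P$ be the projection onto the column space of $\tilde Z$.

Given $V_d$, the mean $\bar z\sim N(0,I/n)$ is independent of $\tilde Z$, which has on $V_d^K$ the density

$$c_{N,d}^{-1}\det(\tilde Z'\tilde Z)^{(N-d)/2}\exp(-|\tilde Z|^2/2).\tag{3.1}$$

Indeed, its conditional law is invariant under rotations of $V_d$, and $\tilde Z'\tilde Z$ is Wishart with $N$ degrees of freedom. Write $E_d$ for integration of $Z$ under this known law, with the data held fixed.

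Enumerate the positive rational-valued functions of $(y,z)$ that are constant on the cells of a finite rational grid. Normalize each to have mean 1 under $z\sim N(0,I)$ for every $y$. Call the results $L_1,L_2,\dots$. Finally, put
$$l(e)=\frac{e}{1-(p/n)(1-e)}.$$

1. For $p+2\ell\le d\le N$ and $m\le n$, form
$$\Pi_{d,m}=E_d\Big\{P\prod_iL_m(y_i,z_i)\Big\}\Big/E_d\prod_iL_m(y_i,z_i).$$
2. Let $\mathcal S_{d,m}$ be the span of its $K$ leading eigenvectors. Let $\mathcal C_{d,m}$ be the projection of $\mathcal S_{d,m}$ onto $V_{p+2\ell}$.
3. Multiply the squared sines of the $K$ principal angles between $\mathcal C_{d,m}$ and $V_{p+\ell}$ by $(p+2\ell-K)/\ell$, obtaining $\hat e_j$. Select the candidate $\mathcal C_{d,m}$ that minimizes $\sum_jl(\hat e_j)$.
4. Project it onto $V_p$. Let $\hat{\mathcal B}_*$ consist of those $b$ for which $\tilde Xb$ lies in the resulting space.

Fixed measurable rules break ties and complete any projection that loses dimension. The estimate is affine equivariant, so its risk does not depend on $(\mu,\Sigma,B)$.

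*Remark 3.1.* The pHd variates are eigenvectors of $\operatorname{diag}(y_i-\bar y)$ compressed to $V_p$. Step 1 replaces this matrix by a posterior mean of $P$ under a working link. Step 3 favors a candidate that makes little use of columns known to be noise.

## 4. SAMPLING PROPERTIES

**Theorem 4.1.** Assume (1.1), with $\mathcal I(z;y)<\infty$ and $p/n\to\gamma\in(0,1)$. Then $\rho$ is nondecreasing, and the following hold.

(a) Every sequence of estimates, even if randomized and allowed to use the link, satisfies
$$\liminf_n\sup_{\mu,\Sigma,B}E\{1-R^2(\hat{\mathcal B})\}\ge\rho(\gamma).$$

(b) The estimate of Section 3 satisfies
$$\limsup_n\sup_{\mu,\Sigma,B}E\{1-R^2(\hat{\mathcal B}_*)\}\le\rho(\gamma+).$$

Thus, except at the countably many jumps of $\rho$, the minimax risk tends to $\rho(\gamma)$, and $\hat{\mathcal B}_*$ attains it.

The information condition holds for every output with finitely many values. It also holds for a square integrable regression function with additive nondegenerate normal noise. The next theorem does not need it.

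**Theorem 4.2.** Assume (1.1), with $\kappa<\infty$ and $p/n\to0$; $p$ may be fixed. There are events $A_n$, with probabilities tending to 1, such that
$$\limsup_n\frac{Kn}{p-K}\,E\big[\{1-R^2(\hat{\mathcal B}_*)\}1_{A_n}\big]\le\kappa .$$

By Lemma 2.2, this removes the rank condition from (1.2) and strictly lowers its constant. Both theorems rest on the following formula.

**Theorem 4.3.** Assume (1.1), allowing $y$ to be a vector. If $\mathcal I(z;y)<\infty$ and $p/n\to\gamma\in(0,1)$, then
$$n^{-1}\mathcal I(V_p;Y)\to\max_{S\succeq0}\Psi_\gamma(S).$$

## 5. EXAMPLES

*Example 5.1.* Let $K=1$ and let $(z,y)$ be jointly normal, with $v=\operatorname{var}(z\mid y)\in(0,1)$. The equation in Lemma 2.1 has the single solution $S=(1-\gamma)(1-v)/(\gamma v)$. The limiting minimax risk is therefore
$$\rho(\gamma)=\frac{\gamma v}{\gamma v+(1-\gamma)(1-v)}.$$

*Example 5.2.* Let $K=1$, $E(z\mid y)=0$, and $\mathcal I(z;y)<\infty$. Put $w=\operatorname{var}E(z^2\mid y)$. By the derivative formulas in Appendix A.1, $\Psi_\gamma$ has slope 0 and second derivative $\{1+w-(1-\gamma)^{-1}\}/2$ at the origin. Hence $\rho(\gamma)<1$ whenever $\gamma<w/(1+w)$. If $w=0$, the population pHd matrix vanishes for every transformation of $y$ (Li 1992, lemma 5.1). Theorem 4.2 still gives the rate $p/n$, unless $y$ is independent of $z$.

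## 6. CONCLUSIONS

For normal inputs and links of finite information, (2.1) is the minimax value of Li's criterion at all but countably many ratios $\gamma\in(0,1)$. Knowing the link does not lower it, and neither does giving up affine equivariance.

We have not determined the risk at a jump of $\rho$, and Theorem 4.2 is an upper bound only. Step 1 of the estimate requires high-dimensional integration. The computational lower bounds of Damian, Lee, and Bruna (2025) suggest that no polynomial-time method can match it for all links.

## APPENDIX A: PROOFS FOR SECTION 2

### A.1 Preliminaries

Let $Z$ be a random matrix with $K$ columns and finite fourth moments, and let $\mathcal D$ be any data. For $h\succeq0$, let $U_h$ be $Zh^{1/2}$ plus independent standard normal noise. Given $(\mathcal D,U_h)$, let $M_h$ be the mean of $Z$ and $\Gamma_h$ the covariance of $\operatorname{vec}Z$. We use these facts (Reeves, Pfister, and Dytso 2018).

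- Observations $U_h$ and $U_k$ with independent noises are together equivalent to $U_{h+k}$.
- $\mathcal I(Z;U_h\mid\mathcal D)$ is concave in $h$. Its gradient is $\frac12E(Z-M_h)'(Z-M_h)$, which decreases in the matrix order.
- $\frac{d}{dr}E|Z-M_{h+rI}|^2=-E|\Gamma_{h+rI}|^2$.

These derivatives extend continuously to singular $h$, because the law of $(Z,\mathcal D,U_h)$ is continuous in total variation.

For $\tau>0$, define
$$c_\tau(h)=\tfrac12\operatorname{tr}h-\tfrac\tau2\log\det(I+h/\tau),\qquad Q_\tau(h)=h(\tau I+h)^{-1},$$
$$\xi(Q)=-\tfrac12\log\det(I-Q)-\tfrac12\operatorname{tr}Q.$$
Then $\nabla c_\tau=Q_\tau/2$ and $\partial_\tau c_\tau=-\xi(Q_\tau)$. The Hessian of $c_\tau$ is at most $1/(2\tau)$.

**Lemma A.1.** Let $F$ be convex and continuously differentiable on $\{h\succeq0\}$, with gradient $Q(h)/2\succeq0$. If $h$ maximizes $F-c_\tau$ to within $\epsilon$, then for every $s>0$,
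$$|Q(h)-Q_\tau(h)|^2\le4\epsilon/\tau,$$
$$\operatorname{tr}\{Q(h+sI)-Q(h)\}\le4(K\epsilon/\tau)^{1/2}+2Ks/\tau+2\epsilon/s.$$

*Proof.* For all $k\succeq0$,
$$F(k)-F(h)\le\tfrac12\operatorname{tr}Q_\tau(h)(k-h)+|k-h|^2/(4\tau)+\epsilon.$$
Take $k=h+\tau\{Q(h)-Q_\tau(h)\}$, which equals $h^2(\tau I+h)^{-1}+\tau Q(h)\succeq0$. The left side is at least $\frac12\operatorname{tr}Q(h)(k-h)$, and the first bound follows. For the second, take $k=h+2sI$. The left side is then at least $\frac s2\operatorname{tr}\{Q(h)+Q(h+sI)\}$. ∎

### A.2 Proof of Lemma 2.1

Since $\mathcal I(z;u_S\mid y)=\frac12\log\det(I+S)-\mathcal I(y;u_S)$, we have

$$\Psi_\gamma(S)\le\mathcal I(z;y)+K-\tfrac\gamma2\log\det(I+S).\tag{A.1}$$

This gives existence and compactness. Now apply Lemma A.1 with $F(S)=\frac12\operatorname{tr}S-\mathcal I(z;u_S\mid y)$, $\tau=t$, and $\epsilon=0$. ∎

### A.3 Proof of Lemma 2.2

(a) The possible columns of $H_\varphi$ form a linear space. Suppose $v\ne0$ is orthogonal to it. Test with $1_A(y)\chi(z)$, where $A$ is a slice and $\chi$ is smooth with compact support. This shows that $\Pr(y\in A\mid z)$ has zero weak derivative along $v$ for every $A$, contrary to the assumption. So $H_\varphi=I$ can be achieved.

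(b) Center $y$ and put $f(z)=E(y\mid z)$. Take $\varphi_j=\{T(y)-f_0(z)\}z_j/\lambda_j$, where $T$ is a step function and $f_0$ is smooth with compact support. Stein's lemma gives
$$H_\varphi=E\{T(y)(zz'-I)\}\operatorname{diag}(\lambda_j^{-1}).$$
Let $T\to y$ and $f_0\to f$ in mean square with weight $1+|z|^2$. Then $H_\varphi\to I$, and renormalizing $\varphi$ gives the first inequality. Next,
$$\operatorname{var}(yz_j)-\lambda_j^2=\operatorname{var}\{(y-\lambda_j)z_j\}=E\{\operatorname{var}(y\mid z)z_j^2\}+\operatorname{var}\{(f-\lambda_j)z_j\}.$$
If the last term vanished, then $f=\lambda_j+c/z_j$. Integrability would force $c=0$, and $Ef=0$ would force $\lambda_j=0$. The same calculation applies to the linear residual.

(c) If $E\sigma\varphi'=I$, the Cauchy–Schwarz inequality gives $E|\varphi|^2\ge\operatorname{tr}J^{-1}$. For the reverse inequality, approximate $J^{-1}\sigma$ in mean square by test functions and renormalize. ∎

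### A.4 Proof of Lemma 2.3

Write $y$ for $y^\circ$, $S$ for $S_\gamma$, and $u$ for $u_S$. For every $s>0$,
$$\mathcal I(y;u)\ge\Psi_\gamma(S)\ge\Psi_\gamma(sI)\to\mathcal I(y;u_{sI})\quad\text{as }\gamma\to0.$$
The last quantity tends to $\mathcal I(y;z)$ as $s\to\infty$. Hence $\mathcal I(y;z\mid u)\to0$.

Put $\hat z=E(z\mid u)$ and $C=(I+S)^{-1}$. Given $(y,u)$, draw $z^*\sim N(\hat z,C)$. Stein's lemma gives
$$E\{(z^*-\hat z)\varphi(y,z^*)'-C\nabla\varphi(y,z^*)\}=0.$$
With $z$ in place of $z^*$, the expectation is $CH_\varphi=C$, because $E(z-\hat z\mid y,z)=Cz$. By Pinsker's inequality, the laws of $(y,u,z)$ and $(y,u,z^*)$ merge in total variation. The integrands have bounded second moments, so $C\to0$.

Now put $v=S^{-1/2}u$ and
$$\sigma=\nabla_v\log\Pr(y\mid v)=S\{E(z\mid y,v)-E(z\mid v)\}.$$
Lemma 2.1 gives
$$E\sigma\sigma'=S\{C-t(tI+S)^{-1}\}S=\gamma S^3C(tI+S)^{-1}\preceq\gamma S.$$
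Integration by parts gives
$$H:=E\sigma\varphi(y,v)'=E\{(I-C)v\varphi(y,v)'-\nabla\varphi(y,v)\}\to I.$$
By the Cauchy–Schwarz inequality,
$$\gamma^{-1}\operatorname{tr}S^{-1}\le\operatorname{tr}(E\sigma\sigma')^{-1}\le E|H'^{-1}\varphi(y,v)|^2\to E|\varphi|^2.\qquad∎$$

## APPENDIX B: PROOFS OF THEOREMS 4.1–4.3

### B.1 Proof of Theorem 4.3

Replace $y$ by a finite quantization $y^\circ$. By the chain rule and data processing, both $n^{-1}\mathcal I(V_p;Y)$ and $\Psi_\gamma$ change by at most $\mathcal I(z;y)-\mathcal I(z;y^\circ)$. This can be made arbitrarily small. We may therefore assume that $y$ takes finitely many values, so that $L(y,z)=\Pr(y\mid z)/\Pr(y)$ is bounded.

For $p\le d\le N$, consider the data $\mathcal D=(V_d,Y,U)$ with $U=U_h$. Define a reference law under which the three parts are independent, $V_d$ and $Y$ keep their laws, and $U$ is standard normal. The log likelihood ratio is

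$$\mathcal L=\log E_d\Big[\prod_iL(y_i,z_i)\exp\big\{\tfrac12|U|^2-\tfrac12|U-Zh^{1/2}|^2\big\}\Big].\tag{B.1}$$

Put
$$F(d,h)=n^{-1}E\mathcal L=n^{-1}\mathcal I(V_d;Y)+\tfrac12\operatorname{tr}h-n^{-1}\mathcal I(Z;U_h\mid V_d,Y).$$
Let $M$ and $\Gamma$ be the posterior mean and covariance of $Z$. Then $F(d,\cdot)$ is convex, with gradient $Q(d,h)/2$, where $Q(d,h)=EM'M/n$. In Steps 2–4, $h$ stays in a bounded set, and constants are uniform in $d$ and $h$.

**Step 1: Large $h$.** We have
$$\det(\tilde Z'\tilde Z)^{(N-d)/2}e^{-|\tilde Z|^2/4}\le n^{K(N-d)/2}.$$
Jensen's inequality for a Wishart determinant gives $c_{N,d}\ge(2\pi)^{dK/2}(cn)^{K(N-d)/2}$ for some $c>0$. Hence (3.1) is at most $e^{Cn}$ times the $N(0,2I)$ density. In (B.1), keep only the component of $U-Zh^{1/2}$ in $V_d$ and integrate. For all $h\succeq0$, this gives

$$F(d,h)\le C+\tfrac12\operatorname{tr}h-\tfrac d{2n}\log\det(I+h).\tag{B.2}$$

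**Step 2: $\operatorname{var}\mathcal L\le Cn\log^2n$.** For $d=N$, $\mathcal L$ is a sum of independent terms with bounded variances. Let $d<N$. A superscript minus will mark quantities computed from the first $n-1$ cases. By the Efron–Stein inequality, it suffices to show that $E(\mathcal L-\mathcal L^-)^2\le C\log^2n$.

In Helmert coordinates, the $d$ centered spanning columns form a standard normal $N\times d$ matrix. Its first $N-1$ rows come from the first $n-1$ cases. Thus
$$V_d=\{(v,w'v):v\in V_d^-\}$$
for some $w\in V_d^-$, and $|w|^2$ is distributed as $\chi^2_d/\chi^2_{N-d}$ with independent numerator and denominator.

The quantity $q=\exp(\mathcal L-\mathcal L^-)$ is the conditional likelihood ratio of $(w,y_n,u_n)$ given $\mathcal D^-$. Let $q_1$ be the same ratio with its numerator also conditioned on $T=(z_1,\dots,z_{n-1})$. Since $Eq^{-1}\le1$ and $E(q/q_1)\le1$, Markov's inequality gives
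$$E\log^2q\le C(1+E\log_+^2q_1).$$
Now $(V_d,T)$ determines $z_n$, so Bayes's rule gives
$$q_1\le Ce^{|u_n|^2/2}\,\frac{f(T\mid V_d)}{f(T\mid V_d^-)},$$
where $f$ denotes conditional densities.

Write $T$ as $(\tilde Z^-,\bar z^-)$. Let $A$ be the Gram matrix of $\tilde Z^-$, and let $\zeta=\{(n-1)/n\}^{1/2}(z_n-\bar z^-)$ be the last Helmert row. By (3.1), the density ratio for $\tilde Z^-$ is
$$(1+|w|^2)^{K/2}\,\frac{(\det A)^{1/2}}{E(\det A)^{1/2}}\,(1+\zeta'A^{-1}\zeta)^{(N-d)/2}e^{-|\zeta|^2/2}.$$
The first factor is the Jacobian of $v\mapsto(v,w'v)$ on $K$ columns.

The pair $(\bar z^-,\zeta)$ is independent of the other Helmert entries. So the remaining ratio, for $\bar z^-$, is $f(\zeta\mid\bar z^-)/f(\zeta)\le2^{K/2}e^{|\zeta|^2/2}$. Therefore
$$\log_+q_1\le C\{1+|u_n|^2+\log(1+|w|^2)+\log_+\det A+N\zeta'A^{-1}\zeta\}.$$
The right side has second moment $O(\log^2n)$, as required.

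**Step 3: Concentration of the posterior.** For $0<s\le1$, put $\delta=\operatorname{tr}\{Q(d,h+sI)-Q(d,h)\}$. We claim that

$$\frac{E\|\Gamma\|}n\le\delta+\Big(\frac K{ns}\Big)^{1/2},\qquad E\Big|\frac{M'M}n-Q(d,h)\Big|\le C\Big(\delta^{1/2}+\frac{\log n}{sn^{1/2}}\Big).\tag{B.3}$$

We have $\int_0^sE|\Gamma_{h+rI}|^2dr=n\delta\le nK$. So some $r\le s$ has $E|\Gamma_{h+rI}|\le(nK/s)^{1/2}$. Also $E|M_{h+rI}-M|^2\le n\delta$. The first bound follows from the law of total covariance.

For the second, fix a unit vector $v\in R^K$. Observe in addition the process $rZv$ plus a standard Brownian motion, for $0\le r\le s$. Let $m_r$ be the posterior mean of $Zv$ at time $r$. By the innovations formula (Kailath 1969), the log likelihood ratio increases by
$$\tfrac12\int_0^s|m_r|^2dr+\int_0^sm_r'\,dW_r,$$
where $W$ is a Brownian motion.

By sufficiency, the new log likelihood ratio has the law of $\mathcal L$ at $h+svv'$. Step 2 thus bounds the standard deviation of the increase by $Cn^{1/2}\log n$. The stochastic integral has variance at most $ns$. Since $E|m_r-m_0|^2\le n\delta$, we also have $E\big||m_r|^2-|m_0|^2\big|\le2n\delta^{1/2}$. Dividing by $ns$ proves the bound for $|m_0|^2/n=v'M'Mv/n$. Polarization completes (B.3).

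**Step 4: Removing one dimension.** We claim that $n\{F(d-1,h)-F(d,h)\}$ is bounded. We also claim that it tends to $\xi(Q)$ along any sequence for which

$$E\|\Gamma\|=o(n)\quad\text{and}\quad M'M/n\to Q\prec I\ \text{in probability},\tag{B.4}$$

where $Q$ is nonrandom.

Work inside $V_d$, and let $\langle\cdot\rangle$ denote posterior expectation. Given $Z$, the space $V_{d-1}$ is the hyperplane normal to a vector $b\sim N(0,I-P)$. Put $\nu=\langle N(0,I-P)\rangle$. The length of $b$ is independent of its direction. Given $V_{d-1}$, the space $V_d$ is independent of $(Y,U)$. The chain rule therefore gives

$$n\{F(d-1,h)-F(d,h)\}=E\,D(\nu\|N(0,I))-D(\chi^2_{d-K}\|\chi^2_d).\tag{B.5}$$

The last term is $o(1)$.

By (B.1), the posterior density relative to $E_d$ is at most $e^\Upsilon$, where $\Upsilon=Cn+|U|^2/2+\max(-\mathcal L,0)$. Since $Ee^{-\mathcal L}\le1$, we have $E\Upsilon^2=O(n^2)$.

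For a fixed rank $K$ projection $P_1$ and a uniform one $P_2$, $\det(I-P_1P_2)$ has Wilks's distribution. It is a product of independent $\operatorname{Beta}\{(d-K-j+1)/2,K/2\}$ variables, $j=1,\dots,K$ (Anderson 2003, sec. 8.4). Its moment of order $-d/4$ is consequently bounded. For independent posterior draws, it follows that

$$\langle\det(I-P_1P_2)^{-1}\rangle\le(Ce^{\Upsilon})^{4/d}.\tag{B.6}$$

For $0\preceq A\prec I$, let $\Lambda_A$ be the density of $N(0,I-A)$ relative to $N(0,I)$. A normal integral gives the inner product
$$(\Lambda_{A_1},\Lambda_{A_2})=\det(I-A_1A_2)^{-1/2}$$
in $L^2\{N(0,I)\}$. Apply this to $\langle\Lambda_{aP}\rangle$ and take a weak limit as $a\uparrow1$. We find that $\nu$ has a density $\Lambda$ with $\|\Lambda\|_2^2\le\langle\det(I-P_1P_2)^{-1/2}\rangle$. Hence
$$D(\nu\|N(0,I))\le\log\|\Lambda\|_2^2\le2(\Upsilon+C)/d.$$
This has bounded second moment, which proves the first claim.

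Now assume (B.4), and put $\Omega=\tilde M\tilde M'/n$. With probability tending to 1, $\|\Omega\|$ is bounded away from 1, and then
$$\|\Lambda-\Lambda_\Omega\|_2^2\le\langle\det(I-P_1P_2)^{-1/2}\rangle-2\langle\det(I-P_1\Omega)^{-1/2}\rangle+\det(I-\Omega^2)^{-1/2}.$$
For posterior draws $Z_1,Z_2$, (B.4) implies that $Z_1'Z_2/n$ and $Z_1'M/n$ tend to $Q$ in probability. Also $Z_1'Z_1/n\to I$, and centering does not affect these limits. All three determinants therefore tend to $\det(I-Q^2)$. The bound (B.6) and the bound on $\|\Omega\|$ let us pass to the limit inside the brackets. Thus $\|\Lambda-\Lambda_\Omega\|_2\to0$ in probability.

For $a,b\ge0$, we have $|a\log a-b\log b|\le C|a-b|^{1/2}+|a-b|(a+b)$. Hence $D(\nu\|N(0,I))$ differs by $o_p(1)$ from
$$D\{N(0,I-\Omega)\|N(0,I)\}=\xi(\tilde M'\tilde M/n)\to\xi(Q).$$
Uniform integrability and (B.5) prove the second claim.

**Step 5: Interpolation.** Fix $0<\eta<\gamma/3$. Put $\tau_d=\eta+(d-p)/n$ and
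$$G_d(h)=F(d,h)-c_{\tau_d}(h).$$
By (B.2), $G_d(h)\le C-(\gamma/4)\log\det(I+h)$, whereas $G_d(0)\ge0$. So the maximizers $h_d$ lie in a compact set that does not depend on $n$, $d$, or $\eta$.

On this set, $G_{d-1}-G_d=O(1/n)$ by Step 4. Both $h_d$ and $h_{d-1}$ therefore maximize $G_d$ to within $O(1/n)$. Take either point as $h$, and pass to any subsequence on which $Q_{\tau_d}(h)$ converges. Its limit satisfies $Q\prec I$, because $\tau_d\ge\eta$. Lemma A.1 and (B.3), with $s=n^{-1/4}$, give (B.4).

Since $\partial_\tau c_\tau=-\xi(Q_\tau)$, Step 4 now shows that $G_{d-1}-G_d=o(1/n)$ at both points, uniformly in $d$. The difference $\max G_{d-1}-\max G_d$ lies between these two values. Summing over $d$ gives $\max G_p-\max G_N\to0$.

The space $V_N$ is nonrandom, so $G_N=\Psi_{1-\tau_N}$ and $\max G_N\to\max\Psi_{\gamma-\eta}$. At the other end, $F(p,h)\le F(p,0)+\frac12\operatorname{tr}h$, so
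$$0\le\max G_p-F(p,0)\le\tfrac12K\eta\log(1+C/\eta).$$
Let $\eta\to0$ and use (A.1). ∎

We shall use Theorem 4.3 in the following form. Let $u$ be a further output with $\mathcal I(z;y,u)<\infty$, and let $U$ contain its $n$ values. Then
$$\mathcal I(Z;U\mid V_p,Y)=n\mathcal I(z;u\mid y)-\mathcal I(V_p;Y,U)+\mathcal I(V_p;Y).$$
Applying the theorem twice, and then the chain rule, gives

$$n^{-1}\mathcal I(Z;U\mid V_p,Y)\to\max_S\Psi_\gamma(S)-\max_S\{\Psi_\gamma(S)-\mathcal I(z;u\mid y,u_S)\}.\tag{B.7}$$

### B.2 A Least Favorable Prior

Let $G$ be an $n\times p$ standard normal matrix. Write $\tilde G=OR$ for its Gram–Schmidt factorization, and let $V_p$ be the span of $O$.

**Lemma B.1.** If $p/n\to\gamma\in(0,1)$, there is a random $p\times K$ matrix $\Theta$, independent of $G$ and with $\Theta'\Theta=I$, such that $Z=G\Theta$ satisfies $\mathcal I(Z;O\mid V_p)=o(n)$.

*Proof.* By Bartlett's decomposition, $R$ is independent of $O$ and has independent entries, with $R_{jj}^2\sim\chi^2_{N-j+1}$ and $R_{jk}\sim N(0,1)$ for $k>j$. The mean $\bar z$ is independent of $(\tilde Z,O)$, and $\tilde Z=OR\Theta$. Let $\mathcal N$ be the law of a $p\times K$ matrix with independent $N(0,N/p)$ entries. Its image under $O$ depends only on $V_p$, so
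$$\mathcal I(Z;O\mid V_p)\le D\{\operatorname{law}(R\Theta)\|\mathcal N\}.$$

Define
$$a_j=\frac{N(N-p)}{p(N-j)(N-j+1)}.$$
These numbers are uniformly of order $1/n$. Telescoping gives

$$\sum_{j=1}^pa_j=1,\qquad(N-j+1)a_j+\sum_{k>j}a_k=N/p.\tag{B.8}$$

For $j>K$, draw the rows $\theta_j\sim N(0,a_jI)$ independently, and put $A=\sum_{j>K}\theta_j\theta_j'$. Let the first $K$ rows form the square root of the positive part of $I-A$.

The rows of $R\Theta$ are $w_j=\sum_{k\ge j}R_{jk}\theta_k$. We apply the chain rule for divergence from $j=p$ downward. By convexity, further conditioning can only increase each term.

For $j>K$, condition on $R_{jj}$ and on the later rows of $R$ and $\Theta$. Then $w_j\sim N(0,C_j)$, where
$$C_j=R_{jj}^2a_jI+\sum_{k>j}\theta_k\theta_k'.$$
By (B.8), $EC_j=(N/p)I$. Its entries have variances $O(1/n)$, and $C_j\succeq R_{jj}^2a_jI$ bounds its inverse moments. The expected divergence of $w_j$ from $N\{0,(N/p)I\}$ thus tends to 0, uniformly in $j$.

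For $j\le K$, condition on all of $\Theta$ as well. Then $w_j$ is normal, with mean $R_{jj}\theta_j$ and covariance between $A$ and $A+I$. Its expected divergence is $O(1+nE|I-A|)=o(n)$. The total divergence is therefore $o(n)$.

Finally, condition on $A\preceq I$, which makes $\Theta'\Theta=I$. By the central limit theorem, this event has probability at least some $c>0$. Conditioning changes a divergence $D$ to at most $(D+\log2)/c$, which is still $o(n)$. ∎

### B.3 Proof of Theorem 4.1(a)

Let $\varrho_n$ be the maximum risk of the given estimate. Fix $0<\alpha<1/4$. Generate $n_1=\lceil n/(1-2\alpha)\rceil$ cases, with $G$, $\Theta$, and $Z$ as in Lemma B.1 for that sample size. Erase each output independently with probability $\alpha$, and let $Y$ now denote the resulting outputs. Put $X=GT+\mathbf 1\mu'$, where $T$ is upper triangular with positive diagonal. This is model (1.1), with $\Sigma=T'T$ and $B=T^{-1}\Theta$.

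Apply the estimate to the first $n$ unerased cases. These exist with probability tending to 1; otherwise use any fixed subspace. Let $X_0$ and $Z_0$ consist of the erased cases. Let $P_0$ project onto the span of $\mathbf 1$ and $X_0\hat{\mathcal B}$.

The residual covariance of $z$ given the estimated variates has trace $K(1-R^2)$. Since the estimate does not use the erased cases,

$$E|(I-P_0)Z_0|^2\le\alpha n_1K\varrho_n+o(n),\tag{B.9}$$

uniformly in $(\mu,T)$.

We next use the Hunt–Stein argument. The affine maps $(\mu,T)$ form a solvable Lie group. Such a group carries probability measures $\pi_k$ with $\|a\pi_k-\pi_k\|_{\rm TV}\to0$ for every group element $a$ (Bondar and Milnes 1981). Draw $(\mu,T)$ from $\pi_k$. Then $(\mathbf 1,X)=(\mathbf 1,O)A$, where $A$ is the drawn element multiplied on the left by an element determined by $G$.

Let $k\to\infty$ with $n$ fixed. The joint law merges in total variation with one in which $A$ is independent of $(G,\Theta,Y)$. Because $|Z_0|^2$ has a fixed integrable law, (B.9) remains true under the latter law for large $k$. We may thus assume that $P_0$ is a function of $(O,Y)$ and of an independent randomization.

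Let $U$ be $\alpha^{1/2}Z_0$ plus standard normal noise. Apply the normal maximum entropy bound separately to $P_0U$, which has at most $K(K+1)$ dimensions, and to $(I-P_0)U$. By (B.9),
$$\mathcal I(Z;U\mid O,Y)\le O(\log n)+\tfrac\alpha2E|(I-P_0)Z_0|^2\le\tfrac12\alpha^2n_1K\varrho_n+o(n).$$
Since $Y$ is independent of $O$ given $Z$, the chain rule and Lemma B.1 give
$$\mathcal I(Z;U\mid V_p,Y)\le\mathcal I(Z;O\mid V_p)+\mathcal I(Z;U\mid O,Y)\le\tfrac12\alpha^2n_1K\varrho_n+o(n).$$

Now apply (B.7) to the link with erasures, at the ratio $\gamma(1-2\alpha)$. Here
$$\mathcal I(z;u\mid y,u_S)=\tfrac\alpha2\log\det\{I+\alpha(I+S)^{-1}\}.$$
Let $S_\alpha$ attain the second maximum in (B.7). The limit in (B.7) is at least the value of this expression at $S_\alpha$. Therefore
$$K\liminf_n\varrho_n\ge\alpha^{-1}\log\det\{I+\alpha(I+S_\alpha)^{-1}\}.$$
As $\alpha\to0$, the function maximized by $S_\alpha$ tends locally uniformly to the original $\Psi_\gamma$. By (A.1), $S_\alpha$ stays bounded, so each of its limit points maximizes $\Psi_\gamma$. The lower limit of the right side is thus at least $K\rho(\gamma)$. ∎

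### B.4 Three Lemmas on the Estimate

For a $K$-dimensional space $\mathcal C\subset V_N$, let $e_1\le\dots\le e_K$ be the squared sines of its principal angles with the span of $\tilde Z$. Put $\operatorname{loss}(\mathcal C)=\sum_jl(e_j)$.

Projection onto any $V_d$ preserves $Pv$ and does not increase $|v|$. By the minimax characterization of eigenvalues, it does not increase any $e_j$.

**Lemma B.2.** If $p/n\to\gamma\in[0,1)$, then
$$K\{1-R^2(\hat{\mathcal B}_*)\}=\{1+o_p(1)\}\operatorname{loss}(\tilde X\hat{\mathcal B}_*).$$

*Proof.* By equivariance, take $X=(Z,W)$ with $W$ standard normal. Condition on $Z$, $Y$, $V_p$, and the artificial columns. This fixes $\mathcal C=\tilde X\hat{\mathcal B}_*$.

Put $W_1=(I-P)\tilde W$. On its range, $W_1W_1'$ is conditionally Wishart, with dimension $p-K$ and $N-K$ degrees of freedom. The matrix $(\tilde Z'\tilde Z)^{-1/2}\tilde Z'\tilde W$ is standard normal and independent of $W_1$.

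Write a unit vector of $\mathcal C$ as $v=\tilde Za+\tilde Wb$, and put $e=|(I-P)v|^2$. Then $W_1b=(I-P)v$, so $|b|^2$ is distributed as $e/\chi^2_{N-p+1}$. Also $|P\tilde Wb|=O_p(|b|)$. It follows that
$$n|b|^2=\{1+o_p(1)\}\,e/(1-p/n),\qquad n|a|^2=1-e+o_p(1).$$
Polarization in an orthonormal basis of $(I-P)\mathcal C$ makes these relations uniform in $v$. Hence $|b|^2/(|a|^2+|b|^2)=\{1+o_p(1)\}l(e)$ uniformly. The minimax characterization of canonical correlations gives the result. ∎

**Lemma B.3.** Let $p/n\to\gamma\in[0,1)$. There is an event with probability tending to 1, determined by $(Z,Y,V_{p+\ell},\dots,V_N)$, on which the following hold uniformly over all candidates, up to factors $1+o(1)$.

(a) Projection onto $V_{p+2\ell}$ multiplies squared lengths in $(I-P)\mathcal S_{d,m}$ by $(p+2\ell-K)/(d-K)$.

(b) Projection onto $V_{p+\ell}$ multiplies squared lengths in $(I-P)\mathcal C_{d,m}$ by $(p+\ell-K)/(p+2\ell-K)$.

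(c) The selected candidate has the smallest loss among the $\mathcal C_{d,m}$.

*Proof.* Let $d_1<d$, and condition on $(Z,Y,V_d,\dots,V_N)$. Then $(I-P)V_{d_1}$ is a uniform subspace of $(I-P)V_d$. The fraction of squared length that it retains from a fixed vector is $\operatorname{Beta}\{(d_1-K)/2,(d-d_1)/2\}$.

If $d_1-K\ge\ell$, chi-squared tail bounds put this fraction within a factor $1\pm n^{-1/8}$ of its mean, except with probability $Ce^{-cn^{1/4}}$. The same holds for its complement if $d-d_1\ge\ell$. Polarization and a union bound over at most $n^2$ candidates give (a) and (b). They also give $\hat e_j=\{1+o(1)\}e_j$, which implies (c). ∎

**Lemma B.4.** Assume $\mathcal I(z;y)<\infty$ and $0<\gamma_1<\gamma_2<1$. Let $S$ maximize $\Psi_{\gamma_2}$, and let $q_1\ge\dots\ge q_K$ be the eigenvalues of $Q=Q_{1-\gamma_2}(S)$. For each $\eta>0$, there are a fixed $m$ and nonrandom $d=d_n\in[\gamma_1n,\gamma_2n]$ such that
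$$\liminf_n\sum_{j\le k}E\{1-e_j(\mathcal S_{d,m})\}\ge\sum_{j\le k}q_j-\eta,\qquad k=1,\dots,K.$$
For an arbitrary link, the same holds when $S$ is computed from any slicing $y^\circ$.

*Proof.* Define $M$ and $Q(d,h)$ as in Appendix B.1. Fix $\epsilon>0$ and $0\preceq A\preceq\epsilon I$. Apply (B.7) with $u=u_A$ at dimension $d_2=\lfloor\gamma_2n\rfloor$.

By Appendix A.1, the left side is at least $\frac12\operatorname{tr}A\{I-Q(d_2,\epsilon I)\}$. By concavity and Lemma 2.1, the limit is at most
$$\mathcal I(z;u_A\mid y,u_S)\le\tfrac12\operatorname{tr}A(I-Q).$$
Decreasing $d$ only adds information. Since $A$ is arbitrary,

$$Q(d,\epsilon I)\succeq Q-o(1)I\quad\text{uniformly for }d\le d_2.\tag{B.10}$$

Mutual information is the limit of its values on refining grids. We can therefore choose $m$ with $E\log L_m(y,z)\ge\mathcal I(z;y)-\epsilon$. In the *working model*, $z_i$ given $y_i$ has density $L_m(y_i,\cdot)$ relative to $N(0,I)$.

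Compare the true law of the chain $V_N,V_{N-1},\dots$ given $(Y,U_{\epsilon I})$ with its working law given $Y$. By data processing, their expected divergence is at most
$$n\{\mathcal I(z;u_{\epsilon I}\mid y)+\epsilon\}\le n\epsilon(K+1).$$
By the chain rule, at some $d\in[\gamma_1n,\gamma_2n]$ the step from $V_d$ to $V_{d-1}$ has expected divergence at most $C\epsilon$. Here $C$ depends only on $K$ and $\gamma_2-\gamma_1$.

Represent this step by the vector $b$ of Appendix B.1, Step 4. On $V_d$, its second moment is $I-\Pi$ in the true model, where $\Pi=E(P\mid V_d,Y,U_{\epsilon I})$. In the working model it is $I-\Pi_{d,m}$. In both, $E(v'b)^4\le3$ for unit $v$.

For two laws, the Cauchy–Schwarz inequality and the bound of squared Hellinger distance by the divergence $D$ give
$$|E_1f-E_2f|^2\le2(E_1f^2+E_2f^2)D.$$
Taking $f=(v'b)^2$ yields $E\|\Pi-\Pi_{d,m}\|^2\le12C\epsilon$.

Let $s_k(\cdot)$ be the sum of the $k$ largest eigenvalues, and let $P_k$ project onto the $k$ leading eigenvectors of $\Pi_{d,m}$. Then
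$$\sum_{j\le k}E(1-e_j)\ge E\operatorname{tr}P_kP=E\operatorname{tr}P_k\Pi\ge Es_k(\Pi)-2k(12C\epsilon)^{1/2}.$$
Now $E\|P-ZZ'/n\|\to0$, and the posterior mean of $ZZ'$ dominates $MM'$. Since $s_k$ is convex,
$$Es_k(\Pi)\ge Es_k(M'M/n)-o(1)\ge s_k\{Q(d,\epsilon I)\}-o(1).$$
Use (B.10) and take $\epsilon$ small. For the last assertion, apply the same argument to $y^\circ$, choosing $L_m$ to depend on $y$ only through $y^\circ$. ∎

### B.5 Proof of Theorem 4.1(b)

Take $\gamma<\gamma_1<\gamma_2<1$. The space in Lemma B.4 is among those formed in Section 3 for large $n$. Projections do not increase loss, so Lemmas B.2 and B.3 give
$$KE\{1-R^2(\hat{\mathcal B}_*)\}\le E\operatorname{loss}(\mathcal S_{d,m})+o(1).$$
The function $c\mapsto1-l(1-c)$ is increasing and convex on $[0,1]$. Apply Jensen's inequality and then the weak majorization in Lemma B.4. Letting $\eta\to0$, we get
$$\limsup_nKE\{1-R^2(\hat{\mathcal B}_*)\}\le\sum_j\frac{1-q_j}{1-\gamma q_j}\le\sum_j\frac{1-q_j}{1-\gamma_2q_j}=\operatorname{tr}(I+S)^{-1}.$$
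Choose $S$ to make the right side equal $K\rho(\gamma_2)$. Together with part (a), this shows that $\rho(\gamma)\le\rho(\gamma_2)$. Letting $\gamma_2\downarrow\gamma$ proves part (b). ∎

### B.6 Proof of Theorem 4.2

Take a test function with $H_\varphi=I$, and apply Lemma B.4 to its slicing, with $k=K$. By Lemma 2.3,
$$\sum_j(1-q_j)\le\operatorname{tr}S^{-1}\le\gamma_2\{E|\varphi|^2+o(1)\}\quad\text{as }\gamma_2\to0.$$
Let $E|\varphi|^2\to\kappa$, $\gamma_2\to0$, $\gamma_1/\gamma_2\to1$, and $\eta/\gamma_2\to0$, all sufficiently slowly with $n$. This gives nonrandom $m\le n$ and $d\ge p+2\ell$, with $d/n\to0$, such that

$$E\sum_je_j(\mathcal S_{d,m})\le\{\kappa+o(1)\}\,d/n.\tag{B.11}$$

In particular, the sum tends to 0 in probability.

A space with all $e_j<1$ is the graph of a linear map from the span of $\tilde Z$ to its orthogonal complement. The squared Frobenius norm of this map is $T=\sum_je_j/(1-e_j)$. Projecting the space onto a member of the chain composes the map with that projection. When $\sum_je_j\to0$ and $p/n\to0$, the quantities $T$, $\sum_je_j$, and the loss agree up to factors $1+o(1)$.

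Let $T_1$ be the value of $T$ for the selected candidate after projection onto $V_{p+\ell}$. Apply parts (a), (c), and (b) of Lemma B.3, in that order. On an event with probability tending to 1,
$$T_1\le\{1+o(1)\}\,\frac{p+\ell-K}{d-K}\sum_je_j(\mathcal S_{d,m}).$$
Both this event and the selected candidate are determined by $(Z,Y,V_{p+\ell},\dots,V_N)$. Given these variables, $(I-P)V_p$ is uniform in $(I-P)V_{p+\ell}$. The value $T_0$ after the final projection therefore has conditional mean exactly $T_1(p-K)/(p+\ell-K)$.

By Lemma B.2, $K\{1-R^2(\hat{\mathcal B}_*)\}\le\{1+o(1)\}T_0$ on a further event with probability tending to 1. Let $A_n$ be the intersection of the two events. Taking expectations and using (B.11) gives
$$KE\big[\{1-R^2(\hat{\mathcal B}_*)\}1_{A_n}\big]\le\{\kappa+o(1)\}\,\frac{p-K}{n}.\qquad∎$$

## REFERENCES

Anderson, T. W. (2003), *An Introduction to Multivariate Statistical Analysis* (3rd ed.), Hoboken, NJ: Wiley.

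Aubin, B., Maillard, A., Barbier, J., Krzakala, F., Macris, N., and Zdeborová, L. (2018), "The Committee Machine: Computational to Statistical Gaps in Learning a Two-Layers Neural Network," arXiv:1806.05451.

Barbier, J., Krzakala, F., Macris, N., Miolane, L., and Zdeborová, L. (2019), "Optimal Errors and Phase Transitions in High-Dimensional Generalized Linear Models," *Proceedings of the National Academy of Sciences*, 116, 5451–5460.

Barbier, J., and Macris, N. (2019), "The Adaptive Interpolation Method: A Simple Scheme to Prove Replica Formulas in Bayesian Inference," *Probability Theory and Related Fields*, 174, 1133–1185.

Bondar, J. V., and Milnes, P. (1981), "Amenability: A Survey for Statistical Applications of Hunt–Stein and Related Conditions on Groups," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 57, 103–128.

Damian, A., Lee, J. D., and Bruna, J. (2025), "The Generative Leap: Sharp Sample Complexity for Efficiently Learning Gaussian Multi-Index Models," arXiv:2506.05500.

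Dominguez, T., and Mourrat, J.-C. (2024), *Statistical Mechanics of Mean-Field Disordered Systems: A Hamilton–Jacobi Approach*, Berlin: EMS Press.

James, W., and Stein, C. (1961), "Estimation With Quadratic Loss," in *Proceedings of the Fourth Berkeley Symposium* (Vol. 1), pp. 361–379.

Kabashima, Y. (2008), "Inference From Correlated Patterns: A Unified Theory for Perceptron Learning and Linear Vector Channels," *Journal of Physics: Conference Series*, 95, 012001.

Kailath, T. (1969), "A General Likelihood-Ratio Formula for Random Signals in Gaussian Noise," *IEEE Transactions on Information Theory*, 15, 350–361.

Kovačević, F., Zhang, Y., and Mondelli, M. (2025), "Spectral Estimators for Multi-Index Models: Precise Asymptotics and Optimal Weak Recovery," arXiv:2502.01583.

Krzakala, F., Mergny, P., and Piccolo, V. (2026), "Spectral Phase Transitions in Gaussian Multi-Index Models," arXiv:2608.12183.

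Li, K. C. (1991), "Sliced Inverse Regression for Dimension Reduction," *Journal of the American Statistical Association*, 86, 316–342.

Li, K. C. (1992), "On Principal Hessian Directions for Data Visualization and Dimension Reduction: Another Application of Stein's Lemma," *Journal of the American Statistical Association*, 87, 1025–1039.

Luo, W., and Li, B. (2021), "On Order Determination by Predictor Augmentation," *Biometrika*, 108, 557–574.

Ma, Y., and Zhu, L. (2013), "Efficient Estimation in Sufficient Dimension Reduction," *The Annals of Statistics*, 41, 250–268.

Maillard, A., Loureiro, B., Krzakala, F., and Zdeborová, L. (2020), "Phase Retrieval in High Dimensions: Statistical and Computational Phase Transitions," arXiv:2006.05228.

Mondelli, M., and Montanari, A. (2019), "Fundamental Limits of Weak Recovery With Applications to Phase Retrieval," *Foundations of Computational Mathematics*, 19, 703–773.

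Reeves, G., and Pfister, H. D. (2019), "The Replica-Symmetric Prediction for Random Linear Estimation With Gaussian Matrices Is Exact," *IEEE Transactions on Information Theory*, 65, 2252–2283.

Reeves, G., Pfister, H. D., and Dytso, A. (2018), "Mutual Information as a Function of Matrix SNR for Linear Gaussian Channels," in *Proceedings of the IEEE International Symposium on Information Theory*.

Zhang, Y., Ji, H. C., Venkataramanan, R., and Mondelli, M. (2026), "Optimal Estimation in Orthogonally Invariant Generalized Linear Models: Spectral Initialization and Approximate Message Passing," arXiv:2602.09240.
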